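# On Stability and a Single Exchange of Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rakhlin, Mukherjee and Poggio bounded the mean squared difference between the expected and empirical errors of an algorithm that is strongly CV stable and Expected Error stable. We give a short proof of their bound, based on one random variable that changes sign when a training point is exchanged with a test point. The proof does not expand the square and needs no auxiliary lemma. It also yields the stronger inequality of Bousquet and Elisseeff, with the optimal constant in the $1/n$ term.

## 1 Introduction

Our starting point is Proposition 6.3 of Rakhlin, Mukherjee and Poggio [6], the main generalization bound of that paper. It shows that *strong CV stability* and *Expected Error stability* imply generalization, with no condition on the rates. The closest earlier result is Lemma 9 of Bousquet and Elisseeff [1], which assumes only CV stability in the mean. For symmetric algorithms it implies the bound of [6], and its proof is the simplest earlier one known to us.

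Both proofs follow a method going back to Rogers and Wagner [8]. They expand the square of the difference of the errors into products of losses, and match these products by renaming points. Here we instead correlate the difference of the errors with one antisymmetric variable. This device is borrowed from Stein's method of exchangeable pairs [10, 2]. What we contribute is the resulting proof and a sharp constant. The sufficiency of CV stability alone is already in [1].

## 2 Stability and the Second Moment

The points $z_1,\dots,z_n,z,u$ are independent and identically distributed, and $\mathbb E$ averages over all of them. Write $S=(z_1,\dots,z_n)$, and let $S^{i,z}$ be $S$ with $z$ in place of $z_i$. As in [6], $f_S$ is the loss function obtained by training on $S$. It is jointly measurable and takes values in $[0,M]$. The algorithm is *symmetric* if $f_S$ does not depend on the order of $S$. The quantity to be bounded is

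$$D=\mathbb E_u f_S(u)-\frac1n\sum_{j=1}^n f_S(z_j).$$

**Definition 2.1** *Strong $(\beta_{cv},\delta_{cv})$ CV stability means that*

$$\mathbb P\big(\forall i,\ |f_S(z)-f_{S^{i,z}}(z)|\le\beta_{cv}\big)\ge 1-\delta_{cv}.$$

This is the condition that [6] explains and uses. Its display there is misprinted (see Section 5).

**Definition 2.2** *The mean CV stability of an algorithm is*

$$\gamma=\max_i\,\mathbb E|f_S(z)-f_{S^{i,z}}(z)|=\max_i\,\mathbb E|f_S(z_i)-f_{S^{i,z}}(z_i)|.$$

The two expressions agree because $z$ and $z_i$ can be exchanged. Strong CV stability gives $\gamma\le\beta_{cv}+M\delta_{cv}$.

The two earlier results, both proved for symmetric algorithms, are as follows. We use neither.

**Theorem 2.1 (Rakhlin, Mukherjee, Poggio [6], as printed)** *Suppose that the algorithm is strongly $(\beta_{cv},\delta_{cv})$ CV stable. Suppose also that it is $(\beta_{exp},\delta_{exp})$ Expected Error stable: outside a set of samples $S$ of probability $\delta_{exp}$, we have $|\mathbb E_uf_S(u)-\mathbb E_uf_{S^{i,z}}(u)|\le\beta_{exp}$ for all $z$. Then*

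$$\mathbb ED^2\le M(4\beta_{cv}+3M\delta_{cv}+3\beta_{exp}+2M\delta_{exp}+1/n).$$

**Theorem 2.2 (Bousquet, Elisseeff [1])** $\ \mathbb ED^2\le 3M\gamma+M^2/(2n)$.

The last term of Theorem 2.1 needs a correction when $M$ is large.

**Example** Let the algorithm ignore $S$ and return a loss equal to $0$ or $M$, each with probability $1/2$. Every stability parameter is zero, and $\mathbb ED^2=M^2/(4n)$. So the printed term $M/n$ is too small when $M>4$, and no term below $M^2/(4n)$ is possible.

We prove the bound with the term $M^2/(4n)$. This gives Theorem 2.1 as printed for every $M\le4$, and with the best possible correction for $M>4$.

## 3 Bounding Generalization Error without Expanding the Square

**Proposition 3.1** *For every symmetric algorithm,*

$$\mathbb ED^2\le 3M\gamma+\frac{M^2}{4n}.$$

PROOF: Fix $i$ and set

$$W=f_{S^{i,z}}(z)-f_S(z_i).$$

Exchanging $z_i$ and $z$ preserves the distribution and changes the sign of $W$. If a bounded variable $G$ is unchanged by this exchange, then $\mathbb E[WG]=0$. Since $|W|\le M$, it follows that for any bounded $F$,

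$$|\mathbb E[WF]|\le M\,\mathbb E|F-G|.\tag{1}$$

We correlate $W$ with each loss that occurs in $D$.

(a) For $F=f_S(u)$, take $G=f_{S^{i,u}}(u)$, which involves *neither* $z_i$ nor $z$. Then (1) gives $|\mathbb E[Wf_S(u)]|\le M\gamma$.

(b) For $F=f_S(z_j)$ with $j\ne i$, take $G=f_{S^{j,z}}(z_j)$. Its training set contains *both* $z_i$ and $z$, so the exchange only reorders that set. Then (1) gives $|\mathbb E[Wf_S(z_j)]|\le M\gamma$.

(c) Given $(z_j)_{j\neq i}$, the two terms of $W$ are independent copies of a variable in $[0,M]$. Hence $-\mathbb E[Wf_S(z_i)]$ is the mean of their conditional variance, which is at most $M^2/4$.

Since $u$ is independent of $(S,z)$, these add up to

$$\mathbb E[WD]=\mathbb E[Wf_S(u)]-\frac1n\sum_{j=1}^n\mathbb E[Wf_S(z_j)]\le 2M\gamma+\frac{M^2}{4n}.$$

As $|D|\le M$, we obtain

$$\mathbb E\big[(f_S(z)-f_S(z_i))D\big]=\mathbb E[WD]+\mathbb E\big[(f_S(z)-f_{S^{i,z}}(z))D\big]\le 3M\gamma+\frac{M^2}{4n}.\tag{2}$$

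Because $D$ depends only on $S$, the average of the left side over $i$ is $\mathbb ED^2$. ∎

Theorem 2.2 follows at once. Substituting $\gamma\le\beta_{cv}+M\delta_{cv}$ gives

$$\mathbb ED^2\le M(3\beta_{cv}+3M\delta_{cv})+\frac{M^2}{4n}.$$

This proves Theorem 2.1, corrected as above, with a smaller coefficient of $\beta_{cv}$ and without Expected Error stability.

## 4 Removing Symmetry

The proof in [6] uses symmetry, but the statement of its Proposition 6.3 does not list it. Changing one choice of $G$ covers algorithms that depend on the order of the sample, within the constants of [6].

**Proposition 4.1** *For every strongly $(\beta_{cv},\delta_{cv})$ CV stable algorithm, symmetric or not,*

$$\mathbb ED^2\le M(4\beta_{cv}+3M\delta_{cv})+\frac{M^2}{4n}.$$

PROOF: Only step (b) used symmetry. In that step, put $T=S^{j,u}$ and take $G=f_{T^{i,z_j}}(z_j)$, which involves neither $z_i$ nor $z$. The pair $(T,z_j)$ is distributed as $(S,z)$, and $T^{j,z_j}=S$. So with probability at least $1-\delta_{cv}$, both $f_S(z_j)$ and $G$ are within $\beta_{cv}$ of $f_T(z_j)$. By (1),

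$$|\mathbb E[Wf_S(z_j)]|\le M(2\beta_{cv}+M\delta_{cv}).$$

Step (a) and the last expectation in (2) each contribute at most $M(\beta_{cv}+M\delta_{cv})$, and step (c) is unchanged. Adding these contributions and averaging over $i$ gives the claim. ∎

## 5 Remarks

**What has been simplified.** The proof in [6] establishes two auxiliary propositions. It then treats the square of the expected error, the square of the empirical error and their product separately, using two stability hypotheses. The proof in [1, Appendix A] uses one hypothesis. It first proves an expansion lemma, then rewrites and recombines the products of losses through several renamings of two training points and two test points.

Section 3 has no expansion and no matching of products. The cancellation comes from (1) alone, and each appeal to stability is Definition 2.2 itself. The sharper second moment bound of Feldman and Vondrák [4] assumes uniform stability, so it does not cover Theorem 2.1.

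**Origins of the ingredients.** Exchanging $z_i$ and $z$ is the standard way to compute $\mathbb ED$ [1]. Kutin and Niyogi [5, Theorem 3.16] used the comparison variable of step (a) to derive error stability from CV stability. The variable of step (b) appears in [6, Proposition 6.2] and in [4]. The passage through $T$ in Section 4 adapts the triangle inequality of [6, Proposition 6.1].

**The printed definition.** Definition 6.1 of [6] displays $\mathbb P(\forall i,\ |f_S(z)-f_{S^{i,z}}(z)|>\beta_{cv})\le\delta_{cv}$, whereas its proofs need $\exists i$. Read literally, the display does not imply generalization.

To see this, take uniform points in $[0,1]$. Let $f_S(v)=1$ if $v\in S$ and an odd number of points of $S$ exceed $1/2$, and let $f_S(v)=0$ otherwise. The expected error is always $0$, and $\mathbb ED^2=1/2$. Unless all of $S$ lies on one side of $1/2$, some $S^{i,z}$ has an even count. So the literal condition holds with $\beta_{cv}=0$ and $\delta_{cv}=2^{1-n}$.

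This example has $M=1$ and $\gamma=1/2$, so it also shows that the coefficient $3$ in Proposition 3.1 cannot be lowered below $1$. We do not know its best value.

**Pseudostability.** Section 3 of [6] gives a second criterion for generalization. It combines pseudostability, which amounts to $|\mathbb ED|\le\beta_{ps}$, with fast rates for Expected and Empirical Error stability. That criterion already has a short proof by the bias and variance approach of [7], and we claim nothing new for it. The Efron–Stein inequality [3, 9] states that $\operatorname{Var}D\le\frac12\sum_i\mathbb E(D(S)-D(S^{i,z}))^2$. In the notation of [6] it gives

$$\mathbb ED^2\le\beta_{ps}^2+n\big(\beta_{exp}^2+\beta_{emp}^2+M^2\delta_{exp}+M^2\delta_{emp}\big),$$

which tends to zero at the rates assumed there.
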